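\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage[authoryear,round]{natbib}
\usepackage{booktabs,array}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\Rs}{\mathcal R}
\newcommand{\Ss}{\mathcal S}
\newcommand{\one}{\mathbf 1}

\title{A Direct Proof of LATE Nonidentification\\ in Multi-Arm RCTs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
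\maketitle

\begin{abstract}
We give a short proof of the impossibility theorem of \citet{kaji2026}: a conventional experiment with at least three arms identifies no nontrivial average effect between two treatments for any group, even under ordered monotonicity, unordered monotonicity, and strict stability together. The proof exchanges outcomes between compliance types that differ at a single assignment. Two exchanges per assignment conceal any change in a subject's potential outcomes, and they involve only outcomes with a zero treatment effect. This yields explicit observationally equivalent populations, also for subpopulations defined by potential outcomes, without row spaces, densities, or limits. One pair of populations serves all groups specified without potential outcomes at once.
\end{abstract}

\section{Introduction}\label{sec:intro}

Participants in a randomized controlled trial (RCT) often take a treatment other than the one assigned to them. With two arms and no defiers, the experiment still identifies the local average treatment effect (LATE) for compliers \citep{ia1994}. A researcher who adds a third arm might hope that a strong enough version of monotonicity again delivers the effect of one treatment against another for some group.

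\citet[Theorem~2]{kaji2026} shows that three leading versions, even in combination, do not. They are the ordered monotonicity of \citet{ai1995}, the unordered monotonicity of \citet{hp2018}, and the default-treatment restriction of \citet{bht2025}, which Kaji calls strict stability. His theorem covers arbitrary distributions over subjects, groups formed from latent characteristics, and subpopulations defined by the potential outcomes themselves.

The original proof, the only one we know of, obtains this generality in layers. It solves a linear system along three chains of compliance types to show that two row spaces meet only at zero. It then perturbs outcomes along the corresponding kernels to show that certain linear functionals are identified only if they vanish. General groups are reduced to such functionals through the density of a signed measure. Outcome-defined groups need a further argument with mixtures and a limit, which shows that the numerator and denominator of an identified ratio are separately identified.

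This leads to our question: can the indistinguishable populations simply be written down? They can. Call an outcome vector \emph{null} if it has equal values at the two treatments being compared. Lemma~\ref{lem:completion} shows that any change in one subject's outcomes can be concealed by exchanging null vectors among other subjects. Its proof is a table with five rows. Null vectors add nothing to the total effect in any group, whether or not their owners belong to it, so one construction handles every kind of group and replaces all the layers above.

The argument has several antecedents. From \citet[Appendix~A]{kaji2026} we take the observation that maximality forces chains of compliance types that grow by one assignment at a time. Lemma~\ref{lem:neighbors} is the part of that observation we need, and we prove it in full. His perturbation also uses null vectors as points of comparison, and it varies conditional outcome probabilities while holding the subjects fixed, as we do. The row-space criterion for groups defined by compliance types is due to \citet[Proposition~1 and Theorem~2]{goff2025}, and \citet{nps2023} characterize identification through the range of a linear operator. We use neither criterion. Exchanges that preserve marginal counts are a familiar device for contingency tables; see, for example, \citet{ds1998}. Our contribution is the concealment by null vectors and the direct deduction of the theorem from it.

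Our subject is point identification in the conventional experiment. For bounds, see \citet{cs2006} and \citet{bhmsv2026}. We do not revisit the choice models or the two-stage design that Kaji develops in response to his theorem.

Section~\ref{sec:setup} sets up the experiment, and Section~\ref{sec:models} states the restrictions on compliance. Section~\ref{sec:impossibility} presents the construction and the theorem, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the complete proof, which relies on no outside result.

\section{Experiments with several arms}\label{sec:setup}

We work in the framework of \citet{kaji2026}. The arms are \(\K=\{1,\ldots,K\}\). Subject \(i\in\I\) has potential outcomes \(\mathbf Y_i=(Y_{i1},\ldots,Y_{iK})\) and pre-assignment characteristics \(X_i\). The latter include her \emph{compliance function}, or \emph{type}, \(R_i:\K\to\K\). Types range over an allowed set \(\Rs\), and each allowed type is held by some \(i\in\I\). The researcher sees the outcome \(Y_i\), the received treatment \(D_i\), and the assignment \(Z_i\).

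\begin{assumption}[No interference, exclusion, and consistency]\label{ass:outcomes}
\(D_i=R_i(Z_i)\) and \(Y_i=Y_{iD_i}\).
\end{assumption}

\begin{assumption}[Random assignment]\label{ass:random}
\(Z_i\) is independent of \((X_i,\mathbf Y_i)\) and has a fixed distribution with full support on \(\K\).
\end{assumption}

A \emph{population} \(P\) consists of a distribution \(\mu\) on \(\I\) and a conditional law of \(\mathbf Y_i\) for each subject \(i\). Both are arbitrary, provided that the expectations below exist. Single subjects and the sets of subjects of each type are measurable. Two populations are \emph{observationally equivalent} if they induce the same law of \((Y_i,D_i,Z_i)\).

\begin{definition}[Margin-specific group effects]\label{def:target}
Fix treatments \(t\ne s\). For a probability distribution \(G\) on \(\I\), and for a fixed measurable criterion \(A\) that is met with positive probability, the group average treatment effects (ATEs) are
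\[
\tau_G=\int_\I\E[Y_{it}-Y_{is}\mid i]\,dG(i),
\qquad
\tau_A=\E[Y_{it}-Y_{is}\mid (X_i,\mathbf Y_i)\in A].
\]
\end{definition}

The group \(G\) is \emph{specified without potential outcomes}. It may be given in advance. It may also be formed from \(\mu\) by conditioning on an event in \(X_i\), by reweighting with a fixed finite nonnegative function of \(X_i\), or by averaging finitely many such groups.

A target is \emph{identified} if it takes the same value in any two observationally equivalent populations in which it is defined. It is \emph{nontrivial} if it is not constant over the populations in which it is defined. This excludes criteria such as \(Y_{it}-Y_{is}=1\), which dictate the effect.

\section{Restrictions on compliance}\label{sec:models}

Write \(A_d(R)=\{z:R(z)=d\}\) for the \emph{\(d\)-basin} of a type \(R\).

\begin{definition}[Maximal collection]\label{def:maximal}
A type \(R\) is \emph{ordered monotone} if it is nondecreasing, and \emph{strictly stable} if it is constant on \(\{z:R(z)\ne z\}\). A collection of types is \emph{unordered monotone} if, for each \(d\), any two of its \(d\)-basins are nested. An unordered monotone collection \(\Ss\) of strictly stable, ordered monotone types is \emph{maximal} if adding any other strictly stable, ordered monotone type destroys unordered monotonicity.
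\end{definition}

We need only one consequence of this definition: compliance at a single assignment can be switched to any treatment, with no other change in behavior.

\begin{lemma}[Neighboring types]\label{lem:neighbors}
Let \(\Ss\) be maximal. For all \(z,d\in\K\), there are \(U,\tilde U\in\Ss\) that agree at every assignment other than \(z\) and satisfy \(U(z)=z\) and \(\tilde U(z)=d\).
\end{lemma}

We call \(U,\tilde U\) \emph{neighbors} for \((z,d)\). They coincide when \(d=z\).

\section{Impossibility by exchanging outcomes}\label{sec:impossibility}

Fix \(t\ne s\), and call \(y\in\mathbb R^K\) \emph{null} if \(y_t=y_s\). Let \(\one\) be the vector of ones and \(e_d\) the \(d\)th coordinate vector. We first conceal a change of outcomes within a finite list, and then read the list as two populations.

\subsection{Concealing a change of outcomes}

An \emph{entry} is a triple \((R,y,y')\) consisting of a type and two outcome vectors. Think of a subject who has outcomes \(y\) in one population and \(y'\) in another. At assignment \(z\), her \emph{first record} is \((R(z),y_{R(z)})\) and her \emph{second record} is \((R(z),y'_{R(z)})\). The entry is \emph{null} if both \(y\) and \(y'\) are null.

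\begin{definition}[Balanced list]\label{def:balanced}
A finite list of entries is \emph{balanced} if, at every assignment, its second records are a rearrangement of its first records.
\end{definition}

Table~\ref{tab:example} gives an example with three arms. The full complier's effect falls from one to zero. The other entry offsets the change in the data, although its own effect is zero throughout. Such an offset is always available.

\begin{table}[t]
\centering
\caption{A balanced list for \((t,s)=(1,2)\).}\label{tab:example}
\small
\begin{tabular}{cccccc}
\toprule
&&&\multicolumn{3}{c}{First record \(\to\) second record}\\
\cmidrule(lr){4-6}
\(R\) & \(y\) & \(y'\) & \(z=1\) & \(z=2\) & \(z=3\)\\
\midrule
\((1,2,3)\)&\((1,0,0)\)&\((0,0,0)\)&\((1,1)\to(1,0)\)&\((2,0)\to(2,0)\)&\((3,0)\to(3,0)\)\\
\((1,3,3)\)&\((0,0,0)\)&\((1,1,0)\)&\((1,0)\to(1,1)\)&\((3,0)\to(3,0)\)&\((3,0)\to(3,0)\)\\
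\bottomrule
\end{tabular}
\begin{minipage}{0.96\textwidth}
\footnotesize\singlespacing
\emph{Notes:} A type is written as \((R(1),R(2),R(3))\). \citet[Section~4.1]{kaji2026} illustrates his linear system with the same two types.
\end{minipage}
\end{table}

\begin{lemma}[Completion by null entries]\label{lem:completion}
Let \(K\ge3\) and let \(\Ss\) be maximal. Every finite list of entries can be made balanced by appending null entries with types in \(\Ss\).
\end{lemma}

When two neighbors for \((z,d)\) exchange their outcome vectors, the data can change only at assignment \(z\). An exchange of constant vectors moves a discrepancy in the records from treatment \(d\) to treatment \(z\). A second exchange removes it, using null vectors that differ at treatment \(z\) and agree at some other treatment \(q\). The third arm is needed only here. With two arms, every null vector is constant, and the second exchange is unavailable.

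\subsection{From balanced lists to nonidentification}

\begin{theorem}[Kaji's impossibility theorem]\label{thm:impossibility}
Under Assumptions~\ref{ass:outcomes} and~\ref{ass:random}, let \(K\ge3\) and let \(\Rs\) contain a maximal collection \(\Ss\). For every \(t\ne s\),
\begin{enumerate}
\item[(i)] \(\tau_G\) is not identified for any group \(G\) specified without potential outcomes;
\item[(ii)] \(\tau_A\) is not identified for any criterion \(A\) for which it is nontrivial.
\end{enumerate}
\end{theorem}

Giving equal mass to the entries of a balanced list produces two observationally equivalent populations. For part~(i), we complete a list that changes the effect of every type from one to zero. For part~(ii), we take two members of \(A\) with different effects, place one in each population, and make all other outcomes null.

\begin{remark}[One pair for all groups]\label{rem:uniform}
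In the original proof, the two populations depend on the group. Here, for \emph{every} \(\mu\) that gives each type positive probability, we obtain two observationally equivalent populations with subject distribution \(\mu\) and binary outcomes. In the first, \(\E[Y_{it}-Y_{is}\mid i]>0\) for every subject. In the second, \(Y_{it}=Y_{is}\) for every subject.
\end{remark}

\begin{remark}[Linear combinations]\label{rem:signed}
The construction also recovers \citet[Remark~4.1]{kaji2026}. If \(G_1,\ldots,G_m\) are fixed groups specified without potential outcomes and the real coefficients \(a_\ell\) satisfy \(\sum_\ell a_\ell G_\ell\ne0\), then \(\sum_\ell a_\ell\tau_{G_\ell}\) is not identified.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

With at least three arms, subjects for whom two treatments are equally good can absorb every observable trace of another subject's effect between those treatments. This explains why the impossibility holds however the group is defined. The monotonicity and stability conditions enter only through Lemma~\ref{lem:neighbors}, so the same conclusion holds for any set of types that has neighbors for every \((z,d)\). A restriction on compliance alone can therefore identify a nontrivial margin-specific effect in a conventional experiment only if it leaves some \((z,d)\) without neighbors.

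\appendix

\section{Exchanges and nonidentification}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:neighbors}]
For \(R\in\Ss\), every nonempty basin \(A_q(R)\) is an interval because \(R\) is nondecreasing. It contains \(q\): if \(R(x)=q\) and \(R(q)\ne q\), then \(x\ne q\), and strict stability gives \(R(q)=R(x)=q\), a contradiction.

The nonempty \(d\)-basins of \(\Ss\) are thus nested intervals containing \(d\). Adding one endpoint at a time, include them in a chain of intervals
\[
\{d\}=J_1\subset J_2\subset\cdots\subset J_K=\K,\qquad |J_m|=m.
\]
Let \(M_m\) send \(J_m\) to \(d\) and fix all other assignments. It is nondecreasing and strictly stable. Its \(d\)-basin is \(J_m\), and for \(q\ne d\) its \(q\)-basin is \(\varnothing\) or \(\{q\}\). Each of these is nested with the corresponding basin of every member of \(\Ss\), so \(M_m\in\Ss\) by maximality. If \(z=d\), take \(U=\tilde U=M_1\). Otherwise take \(U=M_m\) and \(\tilde U=M_{m+1}\), where \(J_{m+1}\setminus J_m=\{z\}\).
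\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:completion}]
A concatenation of balanced lists is balanced, so it suffices to complete one entry \((R,y,y')\). Fix an assignment \(z\), and put \(d=R(z)\), \(a=y_d\), and \(b=y'_d\). Since \(K\ge3\), both \(\{t,s\}\) and its complement are nonempty. Let \(h\) be the indicator vector of the one that contains \(z\), and let \(q\) be an arm in the other. Then \(h_z=1\), \(h_q=0\), and all multiples of \(h\) and of \(\one\) are null.

Take neighbors \(U,\tilde U\) for \((z,d)\) and \(V,\tilde V\) for \((z,q)\), and append the last four entries below.
\[
\begin{array}{lcc}
\text{Entry}&\text{First record at }z&\text{Second record at }z\\
\hline
(R,\ y,\ y')&(d,a)&(d,b)\\
(\tilde U,\ b\one,\ a\one)&(d,b)&(d,a)\\
(U,\ a\one,\ b\one)&(z,a)&(z,b)\\
(V,\ bh,\ ah)&(z,b)&(z,a)\\
(\tilde V,\ ah,\ bh)&(q,0)&(q,0)
\end{array}
\]
At \(z\), the two columns contain the same five records. At any other assignment, neighbors receive the same treatment and merely trade records, so the four new entries balance among themselves. Appending four such entries for each \(z\in\K\) therefore balances the list at every assignment.
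\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impossibility}]
Step~1 turns a balanced list into two populations, and Steps~2 and~3 choose the list.

\textit{Step 1 (two populations).} Take a balanced list and a distribution \(\mu\). Attach to each entry a set \(B\) of subjects of its type with \(\mu(B)>0\); the sets may overlap. Each subject draws at most one entry, and she draws an entry whose set \(B\) contains her with probability \(\epsilon/\mu(B)\). This is possible for small \(\epsilon>0\) because the list is finite. If she draws \((R,y,y')\), her potential outcomes are \(y\) under \(P\) and \(y'\) under \(P'\). If she draws nothing, they are zero under both. Assignment is independent of the subject and her draw.

Every entry has total mass \(\epsilon\), and the remaining mass has the same records in both populations. By balance, \((D_i,Y_i)\) has the same law under \(P\) and \(P'\) at every assignment. Hence \(P\) and \(P'\) are observationally equivalent. Outcomes take finitely many values, so all expectations exist.

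\textit{Step 2 (groups specified without potential outcomes).} Take any \(\mu\) that gives every type positive probability and under which \(G\) is defined.\footnote{If \(G\) is formed from \(\mu\), start from any distribution under which it is defined, and average it with a finitely supported distribution containing every type. The normalizing constants remain finite and positive.} Complete the list \((R,e_t,0)\), \(R\in\Rs\), by Lemma~\ref{lem:completion}, and attach to each entry the set of all subjects of its type. All vectors in the resulting list are binary, and only the original vectors \(e_t\) are not null. Thus, for every subject \(i\),
\[
\E_P[Y_{it}-Y_{is}\mid i]=\frac{\epsilon}{\mu\{j:R_j=R_i\}}>0,
\]
while \(Y_{it}=Y_{is}\) under \(P'\). The two populations share \(\mu\), and hence \(G\), so \(\tau_G(P)>0=\tau_G(P')\). This proves part~(i) and Remark~\ref{rem:uniform}.

\textit{Step 3 (outcome-defined subpopulations).} Call \((i,y)\in\I\times\mathbb R^K\) a \emph{member} if \((X_i,y)\in A\). Since \(\tau_A\) is nontrivial, there are members \((i,y)\) and \((j,y')\) with
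\[
y_t-y_s\ne y'_t-y'_s.
\]
If some member has a null outcome vector, choose the pair so that \(y'\) is null. Complete the list \((R_i,y,0)\), \((R_j,0,y')\) by Lemma~\ref{lem:completion}. Attach \(\{i\}\) and \(\{j\}\) to these two entries and a single subject of the right type to each of the others, and let \(\mu\) be uniform on the subjects used.

Under \(P\), all outcome vectors are null apart from a mass \(\epsilon\) at \((i,y)\). Under \(P'\), all are null apart, possibly, from a mass \(\epsilon\) at \((j,y')\). Both populations give \(A\) probability at least \(\epsilon\). If \(y'\) is null, then
\[
\tau_A(P)=\frac{\epsilon\,(y_t-y_s)}{P(A)}\ne0=\tau_A(P').
\]
Otherwise no member is null, so conditioning on \(A\) leaves only these masses, and
\[
\tau_A(P)=y_t-y_s\ne y'_t-y'_s=\tau_A(P').
\]
This proves part~(ii).
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:signed}]
Put \(\nu=\sum_\ell a_\ell G_\ell\). Since \(\nu\ne0\) and there are finitely many types, some measurable set \(B\) of subjects of a single type \(R\) has \(\nu(B)\ne0\). Take any \(\mu\) that dominates every \(G_\ell\) and gives every type positive probability, so that \(\mu(B)>0\). Complete the entry \((R,e_t,0)\), attach \(B\) to it, and attach whole types to the null entries. In the populations of Step~1, \(\sum_\ell a_\ell\tau_{G_\ell}\) equals \(\epsilon\nu(B)/\mu(B)\ne0\) under \(P\) and zero under \(P'\).
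\end{proof}

\begingroup
\singlespacing
\small
\endgroup
\end{document}
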